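# Nearest Neighbor Estimators for Arbitrary Processes With Feedback: A Sharp Entropy Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that inputs $X_1,X_2,\ldots$ lie in a compact metric space, that each carries a noisy label with continuous regression function $m$, and that each may depend arbitrarily on the earlier labels. We ask whether $k_n$ can be chosen from the data so that the error of the $k_n$-nearest neighbor estimate of $m(X_n)$ tends to zero for every such process. It can, almost surely and under a second moment assumption, if the covering numbers satisfy $\int_0\log\log N(\epsilon)\,d\epsilon<\infty$. This condition is sharp. Beyond it, a single process can defeat every weighted average that gives closer samples at least as much weight as farther ones. For curves with a given modulus of continuity, a consistent choice of $k_n$ exists exactly when the modulus satisfies Dini's condition. For totally bounded processes in a Hilbert space, one exists exactly when the dimension is finite.**

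***Index Terms*—Adaptive sampling, arbitrary random processes, consistency, feedback, metric entropy, nearest neighbor estimate, nonparametric regression.**

## I. Introduction

Consider a sequence of inputs $X_n$ in a metric space, with labels $Y_n=m(X_n)+\xi_n$, where $m$ is continuous and unknown. At time $n$ we must estimate $m(X_n)$ from $X_n$ and the earlier pairs. Let $d_n(k)$ be the distance from $X_n$ to its $k$th nearest neighbor (NN) among the earlier inputs. Kulkarni, Posner, and Sandilya [9] showed that if $k_n$ minimizes $1/k+d_n(k)$, then the conditional mean squared error of the $k_n$-NN estimate tends to zero for every totally bounded input process. Neither the geometry of the space nor the particular penalty $1/k$ matters in their result. They assume, however, that the labels are conditionally independent, with the prescribed distributions, given the *entire* input sequence. This excludes feedback from labels to later inputs, which is present in autoregression, control, and sequential design.

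Existing results with feedback mostly restrict the process or use a different criterion. Yakowitz [13] and Sancetta [12] treat recurrent Markov chains. Delattre and Gaïffas [4] allow general feedback with sub-Gaussian noise, but estimate $m$ at one fixed point of $R^d$. The universal learning results of [2], [7] concern time-averaged loss. Goetz and Tewari [5] showed that active learning can make NN rules inconsistent. Closest to our problem, Bhattacharjee, So, and Dasgupta [1] showed that an adversary who sees the labels can defeat the NN rule with a prescribed sequence $k_n$ by arranging noise into spurious patterns. They recover time-averaged consistency for uniformly absolutely continuous processes. NN rules can also fail for independent data in general metric spaces [3], [6], but not with a Lipschitz regression function on a compact set.

Here we leave the process unrestricted and ask when *some* choice of $k_n$ withstands feedback. The answer is governed by

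$$
\mathcal I(K)=\int_0^1\log\log\big(3N(\epsilon)\big)\,d\epsilon,
$$

where $N(\epsilon)$ is the covering number of the compact set $K$ containing the inputs. If $\mathcal I(K)<\infty$, the rule of [9] with a slowly decreasing penalty is strongly consistent. The reason is that minimizing the criterion leaves a nearly empty shell just beyond the $k_n$th neighbor, so a small displacement of $X_n$ cannot select the noise. The widths of these shells are limited by the total decrease of the penalty, which is where the integral enters. When the integral diverges, there can be times at which *all* values of $k$ are wrong at once.

Section II states the model. Section III gives the consistent NN estimator, and Section IV gives the converse. Section V shows that the obstruction disappears if the averaging ball need not be centered at $X_n$.

## II. Formulation

The inputs lie in a complete separable metric space $(\mathcal X,\rho)$ and the labels in a separable Hilbert space with norm $|\cdot|$. We assume the following for some filtration $(\mathcal F_n)_{n\ge0}$.

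(B0) $X_n$ is $\mathcal F_{n-1}$-measurable, $Y_n=m(X_n)+\xi_n$ is $\mathcal F_n$-measurable, and $E[\xi_n|\mathcal F_{n-1}]=0$.

(B1) $E[|\xi_n|^2|\mathcal F_{n-1}]\le M$ for some constant $M$.

(B2) The function $m$ is continuous.

The model of [9] is covered by including all the inputs in $\mathcal F_0$. As there, a process is *totally bounded* if the set of its inputs is almost surely totally bounded. We call an estimator *consistent* if $\hat m_n(X_n)-m(X_n)\to0$ almost surely. It is *consistent on $K$* if this holds for every $K$-valued process satisfying (B0)–(B2).

Write $B(x,r)$ for a closed ball. For compact $K$, let $N(\epsilon)$ be the least number of balls of radius $\epsilon$, centered in $K$, that cover $K$. Put

$$
H(\epsilon)=\log\big(3N(\epsilon)/\epsilon\big),\qquad 0<\epsilon\le1.
$$

For a Borel set $B$ and a martingale difference sequence $\zeta$, let

$$
\nu_n(B)=\#\{i<n:X_i\in B\},\qquad S_n(B;\zeta)=\sum_{i<n:\,X_i\in B}\zeta_i .
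$$

We use two standard facts. The first is optional skipping. If $\tau_j$ is the time of the $j$th visit to a fixed set $B$, then $\{\tau_j=i\}\in\mathcal F_{i-1}$. Hence the variables $\zeta_{\tau_j}$, taken to be zero when $\tau_j=\infty$, are again martingale differences. They inherit any constant bound on the norms or conditional moments of the $\zeta_i$.

The second is Pinelis' inequality [11, Theorem 3.5]. A Hilbert space martingale with $Z_0=0$ and increments of norm at most $b$ satisfies

$$
\Pr\Big(\max_{j\le l}|Z_j|\ge u\Big)\le2\exp\big(-u^2/(2lb^2)\big).\tag{1}
$$

## III. A Nearest Neighbor Estimator Consistent Under Feedback

The $k_n$-NN estimate $\hat m_n(X_n)$ averages the labels of the $k_n$ earlier inputs closest to $X_n$, with ties broken in any way. Put $D_n=d_n(k_n)$ and $L_n(r)=\nu_n(B(X_n,r))$.

A *gauge* for $K$ is a nonincreasing function $\delta:[0,\infty)\to(0,1]$ that tends to zero and satisfies $H(\delta(t))\le t^{1/4}$ for all large $t$. In the next theorem, conditions i) and ii) are those of [9]. The other two say that few samples lie just outside the neighborhood.

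*Theorem 1:* Assume (B0)–(B2), and let $\delta$ be a gauge for a compact set $K$. Then $\hat m_n(X_n)-m(X_n)\to0$ almost surely on the event that all inputs lie in $K$ and

i) $k_n\to\infty$;

ii) $D_n\to0$;

iii) $L_n(D_n+3\delta(k_n))/k_n\to1$;

iv) $\log L_n(D_n+6\delta(\log k_n))/\log k_n\to1$.

If the noise is bounded by a constant, iv) may be omitted.

*Proof:* We begin with a net argument of the kind used for independent functional data [8]. Fix a minimal $\epsilon$-cover of $K$. Let $\mathcal B(\epsilon)$ consist of the balls with the same centers whose radii are positive multiples of $\epsilon$ not exceeding $1+2\epsilon$. This family has at most $e^{H(\epsilon)}$ members. For $x\in K$ and $0\le r\le1$, some member lies between $B(x,r)$ and $B(x,r+3\epsilon)$: take a center within $\epsilon$ of $x$ and a radius in $[r+\epsilon,r+2\epsilon]$.

Let $q_n$ be the power of two with $k_n\le q_n<2k_n$. On the stated event, for large $n$, there are $B_n\in\mathcal B(\delta(q_n))$ and $C_n\in\mathcal B(\delta(\log q_n))$ with

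$$
B(X_n,D_n)\subset B_n\subset B(X_n,D_n+3\delta(q_n))\subset C_n\subset B(X_n,D_n+6\delta(\log k_n)).
$$

By iii) and iv), $\nu_n(B_n)/k_n\to1$, and eventually

$$
\nu_n(B_n)\le2q_n,\qquad \nu_n(C_n)\le q_n^{9/8}.\tag{2}
$$

We claim that every martingale difference sequence $\zeta$ with conditional second moments at most $M$ satisfies

$$
S_n(B_n;\zeta)/k_n\to0\tag{3}
$$

almost surely on this event. For each power of two $q$, write $\zeta_i=\zeta_i'+\zeta_i''$, where

$$
\zeta_i'=\zeta_i1_{\{|\zeta_i|\le q^{1/4}\}}-E\big[\zeta_i1_{\{|\zeta_i|\le q^{1/4}\}}\,\big|\,\mathcal F_{i-1}\big].
$$

Then $|\zeta_i'|\le2q^{1/4}$ and $E[|\zeta_i''|\,|\,\mathcal F_{i-1}]\le2Mq^{-1/4}$.

Consider two bad events. The first is that, for some ball in $\mathcal B(\delta(q))$ and some $l\le2q$, the sum of $\zeta_i'$ over the first $l$ visits has norm at least $q^{15/16}$. By (1), its probability for large $q$ is at most

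$$
2\exp\big(q^{1/4}-q^{3/8}/16\big).
$$

The second is that, for some ball in $\mathcal B(\delta(\log q))$, the sum of $|\zeta_i''|$ over the first $\lfloor q^{9/8}\rfloor$ visits is at least $q^{15/16}$. By Markov's inequality, its probability for large $q$ is at most

$$
2Mq^{-1/16}\exp\big((\log q)^{1/4}\big).
$$

Both bounds are summable over powers of two, so almost surely only finitely many bad events occur. Since $B_n\subset C_n$, (2) gives $|S_n(B_n;\zeta)|\le2q_n^{15/16}$ eventually. This proves (3). If $\zeta$ is bounded, then $\zeta''=0$ for large $q$, and iv) is not used.

It remains to remove the samples in $B_n$ that are not neighbors. For a positive integer $R$, set $g_i=|\xi_i|1_{\{|\xi_i|>R\}}$ and $\zeta_i=g_i-E[g_i|\mathcal F_{i-1}]$. We have $|\xi_i|\le R+g_i$ and $E[g_i|\mathcal F_{i-1}]\le M/R$. If $A_n$ indexes the $k_n$ neighbors, it follows that

$$
\Big|\sum_{i\in A_n}\xi_i\Big|\le|S_n(B_n;\xi)|+R\big(\nu_n(B_n)-k_n\big)+|S_n(B_n;\zeta)|+\frac MR\,\nu_n(B_n).
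$$

Divide by $k_n$ and apply (3) to $\xi$ and $\zeta$, both of which are bounded if the noise is. The upper limit is at most $M/R$ for every $R$, so it is zero. Finally, $\max_{i\in A_n}|m(X_i)-m(X_n)|\to0$ by ii) and the uniform continuity of $m$ on $K$. □

Now let $p:[1,\infty)\to(0,\infty)$ be a penalty that decreases strictly to zero, and choose

$$
k_n=\arg\min_{1\le k<n}\ \{p(k)+d_n(k)\},\tag{4}
$$

taking the smallest minimizer. This rule does not use the labels, and it belongs to the family proposed in [9].

*Theorem 2:* For every sequence of inputs in $K$, rule (4) satisfies i) and ii). It satisfies iii) and iv), respectively, if for every $\lambda>1$

$$
\frac{p(t)-p(\lambda t)}{\delta(t)}\to\infty,\qquad
\frac{p(t)-p(t^\lambda)}{\delta(\log t)}\to\infty\qquad(t\to\infty).\tag{5}
$$

*Proof:* Conditions i) and ii) follow as in [9]. Fix $k$, and partition $K$ into finitely many cells of diameter at most $\epsilon$. Then $d_n(k)\le\epsilon$ except during the first $k$ visits to each cell. Thus the minimum in (4) tends to zero, and so do $p(k_n)$ and $D_n$.

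For $s\ge0$, put $l=L_n(D_n+s)\ge k_n$. Since $d_n(l)\le D_n+s$, minimality gives

$$
p(k_n)-p(l)\le s.
$$

With $s=3\delta(k_n)$, the first limit in (5) forces $l<\lambda k_n$ eventually. With $s=6\delta(\log k_n)$, the second forces $l<k_n^\lambda$ eventually. Now let $\lambda\downarrow1$. □

*Corollary 1:*

a) If $\mathcal I(K)<\infty$, there is a penalty, depending only on $K$, for which (4) is consistent on $K$.

b) The penalty $p(t)=1/\log\log\log(t+16)$ works for every $K$ with $\log\log(3N(\epsilon))=O(\epsilon^{-a})$ for some $0<a<1$. It also works for every totally bounded process in $R^d$.

c) If the noise is bounded, the original penalty $p(t)=1/t$ works for every totally bounded process in $R^d$.

*Proof:* a) Since $H(\epsilon)\le(1+\log(1/\epsilon))\log(3N(\epsilon))$, the function $\log H$ is integrable. Let $v(t)$ be the length of the interval $\{\epsilon\in(0,1]:H(\epsilon)^4>t\}$. Then $\delta=\min\{1,2v\}$ is a gauge, and by Fubini's theorem

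$$
\int_1^\infty\delta(t)\,\frac{dt}t\le8\int_0^1\log H(\epsilon)\,d\epsilon<\infty.
$$

By dominated convergence, we can choose $c_j\in(0,2^{-j}]$ with $\int_1^\infty\min\{c_j,\delta(\sqrt t)\}\,dt/t\le2^{-j}$. Define

$$
\gamma(t)=\sum_{j\ge1}\min\{c_j,\delta(\sqrt t)\},\qquad G(t)=\int_t^\infty\gamma(s)\,\frac{ds}s.
$$

Then $\gamma$ is nonincreasing, $\gamma(t)/\delta(\sqrt t)\to\infty$, and $G$ decreases strictly to zero. For $t\ge\lambda$,

$$
\frac{G(t)-G(\lambda t)}{\delta(t)}\ge\frac{\gamma(\lambda t)\log\lambda}{\delta(\sqrt{\lambda t})}\to\infty.
$$

Hence $p(t)=G(t)+G(\max\{1,\log t\})$ satisfies both parts of (5).

b) Take $1<b<1/a$ and $\delta(t)=(\log t)^{-b}$ for large $t$. This is a gauge because $\log H(\delta(t))=o(\log t)$. The two numerators in (5) are $(\log t)^{-1-o(1)}$ and $(\log\log t)^{-1-o(1)}$, so (5) holds. In $R^d$, apply Theorem 1 to each ball of integer radius about the origin.

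c) On each such ball, $\delta(t)=\min\{1,t^{-2}\}$ is a gauge, and the first part of (5) holds. □

Boundedness of the noise cannot be dropped from c), even in the unit square. Let $m=0$, and let the labels be independent and symmetric with $\Pr(|Y|>t)=t^{-5/2}$ for $t\ge1$. Proceed in stages. At each stage take $k$ so large that at least $k^2/5$ points of a grid of spacing $2/k$ are farther than $1/k$ from all earlier inputs. Sample each of these points $k$ times, and then return to the one whose label average is largest in absolute value. With $p(t)=1/t$, rule (4) selects exactly those $k$ labels. By Lévy's inequality, each average exceeds $1$ in absolute value with probability at least $\frac12\Pr(\max_{i\le k}|Y_i|>k)\ge k^{-3/2}/4$. The averages are independent, so the error at the return exceeds $1$ with probability tending to one.

## IV. Sets on Which Every Nearest Neighbor Estimator Fails

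Call an estimator $\sum_{i<n}W_{ni}Y_i$ *monotone* if its weights are nonnegative, sum to one, and satisfy

$$
\rho(X_i,X_n)<\rho(X_j,X_n)\ \Longrightarrow\ W_{ni}\ge W_{nj}.
$$

The weights may depend on the labels and even on $m$. Every NN estimator is monotone. So is every kernel estimator with a nonincreasing kernel and a nonzero denominator, however its bandwidth is chosen.

A *neighbor set* at time $n$ is a nonempty set of earlier samples that contains every sample strictly closer to $X_n$ than one of its members. For real labels, let $\underline m_n$ be the smallest label average over all neighbor sets. The nonempty level sets of monotone weights are neighbor sets, and therefore

$$
\sum_{i<n}W_{ni}Y_i=\int_0^1\sum_{i:W_{ni}>w}Y_i\,dw\ge\underline m_n.
$$

We call a compact set $K$ *deceptive* if there are a $1$-Lipschitz function $m:\mathcal X\to[0,1]$, a $K$-valued process with labels in $\{0,1\}$ satisfying (B0)–(B2), and deterministic times $n_1<n_2<\cdots$ such that

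$$
m(X_{n_\ell})\to0\qquad\text{and}\qquad\underline m_{n_\ell}\to1\quad\text{a.s.}
$$

For this one process, every monotone estimator fails to converge, even in probability.

Our basic example lies in the space of convergent real sequences with the supremum norm. Let $\mathbf 1$ be the constant sequence of ones and $e_i$ the $i$th unit vector. For a positive nonincreasing sequence $h(i)\to0$, put

$$
K_h=\Big\{r\mathbf 1+\sum_is_ih(i)e_i:\ 0\le r\le1,\ s_i\in\{0,1\}\Big\}.
$$

This set is compact, being a continuous image of $[0,1]\times\{0,1\}^{\mathbb N}$.

*Theorem 3:* If $\sum_ih(i)/i=\infty$, then $K_h$ is deceptive.

*Proof:* Let $m(x)=\min\{1,|\lim_ix_i|\}$, so that $m=r$ on $K_h$. Given the past, the label at $x$ is Bernoulli with mean $m(x)$.

The process runs in stages of deterministic length. In stage $\ell\ge1$, put $\epsilon=4^{-\ell}$ and $q=\epsilon^{-2}$. All inputs of this stage will have $m\ge\epsilon$, so all inputs of earlier stages have $m\ge4\epsilon$. Choose an integer $a\ge1$ such that $h(q^{a-1})\le\epsilon$ and there are at most $q^{a-1}$ earlier samples. Call those samples block $a-1$. Define

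$$
r_a=2\epsilon,\qquad r_{j+1}=\min\{1,\ r_j+h(q^j)/2\}.
$$

Since $\sum_{q^j\le i<q^{j+1}}h(i)/i\le q\,h(q^j)$, the series $\sum_jh(q^j)$ diverges. There is therefore a first index $b$ with $r_b=1$.

For $j=a,\ldots,b$, block $j$ consists of one sample at each of the points

$$
z_i=r_j\mathbf 1+h(i)e_i,\qquad q^{j-1}<i\le q^j.
$$

Let $s_i$ be the label observed at $z_i$. The stage ends, at time $n_\ell$, with the input

$$
x=\epsilon\mathbf 1+\sum_{q^{a-1}<i\le q^b}s_ih(i)e_i.
$$

For $z_i$ in block $j$, every coordinate of $z_i-x$ other than the $i$th lies in $[0,r_j-\epsilon]$. Thus

$$
\rho(z_i,x)=r_j-\epsilon+(1-s_i)h(i).
$$

Consequently, *every sample labeled $1$ in block $j+1$ is strictly closer to $x$ than every sample labeled $0$ in block $j$.* For $j\ge a$, this holds because $r_{j+1}<r_j+h(q^j)$. For $j=a-1$, it holds because earlier inputs are at distance at least $3\epsilon$ from $x$, while $r_a-\epsilon=\epsilon$.

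The number of ones in block $j\ge a$ is binomial with mean $\mu_j\ge\frac32\epsilon q^j$. By Chebyshev's inequality, it falls below $\epsilon q^j$ with probability at most $9/\mu_j\le6/(\epsilon q^j)$. These probabilities sum to at most $12\epsilon$.

Suppose that no block falls short, and consider a neighbor set containing a zero. Let $j$ be the last block that contributes a zero. Block $b$ has no zeros, so $j<b$. The set contains at most $q^j$ zeros. It also contains all the ones of block $j+1$, of which there are at least $\epsilon q^{j+1}=q^j/\epsilon$. Its average is therefore at least $1-\epsilon$.

We have shown that $m(X_{n_\ell})=4^{-\ell}$ and $\Pr(\underline m_{n_\ell}<1-4^{-\ell})\le12\cdot4^{-\ell}$. The Borel–Cantelli lemma completes the proof. □

The next corollary shows that the integral in Corollary 1 is the exact dividing line among entropy bounds.

*Corollary 2:* Let $\Phi$ be a finite nonincreasing function on $(0,1]$ with $\Phi(\epsilon)\ge2\log(2/\epsilon)$. If $\int_0^1\log\Phi(\epsilon)\,d\epsilon<\infty$, every compact set with $\log N\le\Phi$ admits a consistent NN estimator. If the integral diverges, some compact set with $\log N\le\Phi$ is deceptive.

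*Proof:* The first statement follows from Corollary 1a). For the second, let $h(i)$ be the length of $\{\epsilon:\Phi(\epsilon)\ge2i\}$. This sequence is positive, nonincreasing, and tends to zero. Moreover,

$$
\sum_i\frac{h(i)}i=\int_0^1\sum_{i\le\Phi(\epsilon)/2}\frac1i\,d\epsilon\ge\int_0^1\log\frac{\Phi(\epsilon)}2\,d\epsilon=\infty,
$$

so $K_h$ is deceptive.

At most $\Phi(\epsilon)/2$ indices have $h(i)>\epsilon$. Set $s_i=0$ at all other indices, and round $r$ up to a positive multiple of $1/\lceil1/\epsilon\rceil$. This moves a point of $K_h$ by at most $\epsilon$. Hence $N(\epsilon)\le(2/\epsilon)2^{\Phi(\epsilon)/2}\le e^{\Phi(\epsilon)}$. □

When the inputs are curves, the threshold takes a classical form. Let $\omega$ be continuous, concave, and strictly increasing on $[0,1]$, with $\omega(0)=0$. In $C[0,1]$ with the supremum norm, consider the compact set

$$
C_\omega=\{f:\ |f(0)|\le1,\ |f(s)-f(t)|\le\omega(|s-t|)\text{ for all }s,t\}.
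$$

*Corollary 3:* Some NN estimator is consistent on $C_\omega$ if and only if

$$
\int_0^1\frac{\omega(t)}t\,dt<\infty.\tag{6}
$$

If (6) fails, $C_\omega$ is deceptive.

*Proof:* Put $\epsilon_j=3\omega(2^{-j})$. Quantize the values of $f$ at the multiples of $2^{-j}$ into intervals of length $\omega(2^{-j})\ge2^{-j}\omega(1)$. Functions with the same quantized values are within $\epsilon_j$ of each other. Thus $N(\epsilon_j)\le(c\,2^j)^{2^j+1}$ for a constant $c$, and $\log\log(3N(\epsilon_j))=O(j)$. Under (6),

$$
\sum_{j\ge1}j(\epsilon_{j-1}-\epsilon_j)=\sum_{j\ge0}\epsilon_j<\infty.
$$

So $\mathcal I(C_\omega)<\infty$, and Corollary 1a) applies.

Conversely, let $U_i=(1/(i+1),1/i)$ and $h(i)=\omega(1/(2i(i+1)))$. Map the point of $K_h$ with parameters $r,(s_i)$ to

$$
f(t)=r+\omega(\operatorname{dist}(t,Z)),\qquad Z=[0,1]\setminus\bigcup_{i:s_i=1}U_i.
$$

Subadditivity of $\omega$ gives $f\in C_\omega$. The function $f$ is the constant $r$ plus disjoint bumps of heights $s_ih(i)$, so the map is an isometry. The regression function of Theorem 3 becomes $\min\{1,|f(0)|\}$. If (6) fails, then

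$$
\sum_i\frac{h(i)}i\ge\int_1^\infty\omega\Big(\frac1{4s^2}\Big)\frac{ds}s=\frac12\int_0^{1/4}\frac{\omega(t)}t\,dt=\infty,
$$

and Theorem 3 applies. □

Failure is not confined to the supremum norm.

*Theorem 4:* Every infinite-dimensional separable Hilbert space contains a deceptive compact set.

*Proof:* Fix a unit vector $u$, put $m(x)=\min\{1,|\langle x,u\rangle|\}$, and use Bernoulli labels. In stage $\ell$, let $\epsilon=4^{-\ell}$ and $J=\epsilon^{-4}$. Call the samples of earlier stages block $0$. Choose $2\epsilon=r_1<\cdots<r_J=1$ so that the numbers $(r_j-\epsilon)^2$ are equally spaced. Their spacing is less than $1/(J-1)\le2\epsilon^4$.

For $j=1,\ldots,J$, let $t_j$ be the total number of samples preceding block $j$, and put $w_j=(t_j+1)/\epsilon$. Block $j$ consists of $w_j$ samples at each of the sites

$$
z_{j,c}=r_ju+\epsilon e_{j,c},\qquad c=1,\ldots,Q_j.
$$

Here the $e_{j,c}$ are orthonormal and orthogonal to $u$, and $Q_j$ is chosen so that $(1-\epsilon^{w_j})^{Q_j}\le\epsilon/J$. With probability at least $1-\epsilon$, every block $j\ge1$ has a site whose labels are all ones. Let $c_j$ index the first such site, with $c_j=1$ if there is none. End the stage with the input

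$$
x=\epsilon u+\epsilon^3\sum_{j=1}^Je_{j,c_j}.
$$

Then

$$
\|z_{j,c}-x\|^2=(r_j-\epsilon)^2+2\epsilon^2-2\epsilon^4\,1_{\{c=c_j\}}.
$$

On the event above, the selected site of block $j+1$ is strictly closer to $x$ than every zero of block $j$. For $j\ge1$, this follows from the spacing. For $j=0$, the selected site is within $\sqrt3\,\epsilon$ of $x$, whereas earlier inputs have $m\ge4\epsilon$ and are at distance at least $3\epsilon$.

Block $J$ has no zeros. If $j$ is the last block contributing a zero to a neighbor set, the set thus has at most $t_{j+1}$ zeros and at least $w_{j+1}$ ones. Hence $\underline m_{n_\ell}\ge1-\epsilon$ with probability at least $1-\epsilon$, while $m(X_{n_\ell})=\epsilon$. The Borel–Cantelli lemma again applies.

Each stage has finitely many possible inputs, all within $4^{-\ell}$ of the segment from $0$ to $u$. Together with that segment, they form a compact set. □

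By Corollary 1b) and Theorem 4, a separable Hilbert space admits an NN estimator consistent for every totally bounded process with feedback if and only if its dimension is finite.

## V. An Off-Center Estimator

The processes of Section IV do not make estimation impossible. List as $B_1,B_2,\ldots$ all balls with centers in a countable dense subset of $\mathcal X$ and radii $2^{-j}$, $j\ge0$. Say that $B_s$ is *ready* at time $n$ if $X_n\in B_s$ and $\nu_n(B_s)\ge s^2$. Only finitely many balls are ready at any time. Let $B_{s_n}$ be the first ready ball of least radius, and let $\tilde m_n$ be the average of the earlier labels in it, or zero if no ball is ready. The device of using the finest context that has been seen often enough is familiar from time series prediction [10].

*Theorem 5:* Under (B0)–(B2), $\tilde m_n$ is consistent for every totally bounded process.

*Proof:* For each $j$, finitely many listed balls of radius $2^{-j}$ cover the trajectory. A ball $B_s$ can contain $X_n$ without being ready at most $s^2$ times. Hence the radius of $B_{s_n}$ tends to zero, and so $s_n\to\infty$. The bias tends to zero because $m$ is uniformly continuous on the compact closure of the trajectory.

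Let $Z_{s,k}$ be the sum of the noise over the first $k$ visits to $B_s$, and put $V_s=\sup_{k\ge s^2}|Z_{s,k}|/k$. Doob's inequality on dyadic ranges of $k$ gives

$$
EV_s^2\le\sum_{j\ge0}\frac{4M\,2^{j+1}s^2}{(2^js^2)^2}=\frac{16M}{s^2}.
$$

Thus $\sum_sV_s^2<\infty$ almost surely. The noise in $\tilde m_n$ has norm at most $V_{s_n}$, which tends to zero. □

Using $\tilde m_n$ as a pilot removes the dependence on $K$ in Corollary 1a), at the cost of letting $k_n$ depend on the labels.

*Corollary 4:* At each time, use the neighbor set whose label average is closest to $\tilde m_n$. This NN estimator is consistent on every compact $K\subset\mathcal X$ with $\mathcal I(K)<\infty$.

*Proof:* By the triangle inequality, its error exceeds that of any other NN estimator by at most $2|\tilde m_n-m(X_n)|$. Apply Theorem 5 and Corollary 1a). □

## VI. Remarks

Corollary 1 applies directly to forecasting. Let $X_n$ be a Feller Markov chain on a compact set with $\mathcal I(K)<\infty$, and let $Y_n=g(X_{n+1})$ with $g$ continuous. Then the error in estimating $E[g(X_{n+1})|X_n]$ tends to zero almost surely, with no assumption of stationarity, irreducibility, or recurrence. The same holds for a controlled chain under any policy, if $X_n$ is the state–action pair and the transition law is weakly continuous in it.

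Since $p$ is strictly decreasing, rule (4) never separates samples at equal distance from $X_n$. It is therefore also a moving window estimator with a data-dependent bandwidth. Section IV covers all nonincreasing kernels, so Corollaries 2 and 3 hold equally for the problem of choosing the bandwidth of a window kernel.

Corollary 2 is a statement about entropy bounds, and an individual set with $\mathcal I(K)=\infty$ need not be deceptive. In an ultrametric space, for instance, every point of a ball is a center, so $\tilde m_n$ is itself an NN estimator. We have not characterized the deceptive sets, nor found the critical entropy among subsets of Hilbert space. Finally, the processes of Section IV use feedback only once per stage, and we prove failure only at those times. The converse thus concerns the instantaneous criterion of [9] and makes no claim about time-averaged loss.
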